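# Outcome-dependent nonresponse and nonparticipation in cluster-randomized trials: identification under self-selection, root-$m$ estimation, and sharp efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Wang (2024) analyze cluster-randomized trials under ignorable enrollment and response, and handle departures from ignorability by a tipping-point analysis. We study what it costs to estimate the departure instead. We assume *self-selection*. Within strata, cluster members are exchangeable, and a bounded number become candidates for reasons unrelated to their data. Each candidate is then observed independently, with a probability that is an unknown function of his or her own record.

Under a condition on within-cluster dependence, the treatment effect is identified even when the number of missing individuals is unknown. For a binary outcome, the condition is a nonzero intracluster correlation $\rho$. Under further range, smoothness and injectivity conditions, we construct a root-$m$ estimator from $m$ clusters.

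Our main result concerns random-effects laws at which the selection probability is in fact a constant $\kappa$. There the semiparametric efficiency bound lies between two explicit spectral integrals, and we construct laws attaining each. With $N$ candidates per cluster, outcome variance $\sigma^2$ and no individual-level covariates, the bound for a stratum mean is at least the variance of Wang et al.'s estimator plus $\sigma^2(1-\kappa)(1-2\rho)/(N\kappa\rho)$. For Gaussian random-intercept outcomes with fixed $\rho>0$, our estimator attains this value up to $O(N^{-2})$.

## 1. Introduction

A cluster-randomized trial (CRT) loses individuals at two points: some never enroll, and some who enroll provide no outcome. Wang, Li and Wang (2024), hereafter WLW, give a doubly-robust estimator for uniform enrollment and covariate-dependent response. They allow the size of a cluster's population to be unrecorded, provided it is then non-informative. For outcome-dependent enrollment or response, they express the bias through sensitivity parameters that they treat as inestimable, and search for the values that would reverse the trial's conclusion.

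Outcome-dependent missingness can sometimes be estimated with a shadow variable, which predicts the outcome but has no further bearing on response (d'Haultfoeuille, 2010; W. Li et al., 2023). Components of an outcome vector can play this role for one another (Y. Li et al., 2023), and variation in response rates across regions can serve the same purpose (Korinek et al., 2007). In a CRT, the natural shadow variables are the outcomes of the other cluster members. However, these are selected by the same mechanism, their number may be unknown, and they are usually only weakly correlated with the outcome in question.

We make three contributions under the self-selection model of Section 2.

1. We give a condition under which pairs of observed cluster members identify the treatment effect, with no data on the missing individuals. The condition is necessary at random-effects laws.
2. We construct a root-$m$ estimator with a nonparametric selection function, under range, smoothness and injectivity conditions.
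3. We bound the precision of every estimator at random-effects laws. When selection is in fact constant, we find the best possible upper and lower limits for the efficiency bound in terms of the spectrum of within-cluster correlation.

Proofs are in the Supplementary Material.

## 2. Notation and assumptions

Each cluster has a binary treatment $A$ and an observed cluster-level covariate $C$. Individual $j$ has a record $Z_j$ in a standard Borel space, consisting of the outcome $Y_j=y(Z_j)$ and any individual-level covariates. A cluster has $L$ *candidates*, and $R_j=1$ indicates that candidate $j$ is retained. We observe $A$, $C$, the number $n=\sum_{j\le L}R_j$ retained, and the retained records. We do not observe $L$.

**Assumption 1 (Super-population and randomization).** Clusters are independent and identically distributed. The covariate $C$ takes finitely many values, $A$ is independent of $C$, and $\pi_a=\Pr(A=a)>0$ for $a=0,1$.

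**Assumption 2 (Non-informative candidacy).** Given $(A,C)$, the candidates' records are the first $L$ terms of an exchangeable vector $(Z_1,\dots,Z_{\bar n})$, where $\bar n\ge2$ and $0<\operatorname{Var}(Y_j)<\infty$. The count $L\in\{0,\dots,\bar n\}$ is independent of this vector and has an unknown law with $\Pr(L=\bar n)>0$.

**Assumption 3 (Self-selection).** Given $(A,C)$, $L$ and all records, the $R_j$ are independent with $\Pr(R_j=1)=\kappa(Z_j)$. The function $\kappa$ is unknown, may vary with $(A,C)$, and satisfies $0<\inf\kappa\le\sup\kappa<1$.

The count $L$ absorbs an unrecorded non-informative population size and uniform subsampling. It also absorbs nonresponse unrelated to the records, however correlated within clusters. A recorded population size can be placed in $C$, and may then be informative. Assumption 3 adds selection on the individual's own outcome.

This model and that of WLW are not nested. They allow response to depend on other members' covariates, and we allow it to depend on the outcome. Our observed data are all the available data in two of their settings:

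- *Nonresponse:* enrollment is uniform, the number enrolled is part of $C$, and $Z=Y$.
- *Nonparticipation:* $R_j$ indicates enrollment, and every participant responds.

The estimand is $\Delta=\Phi(\mu_1,\mu_0)$ for a smooth effect measure $\Phi$, where $\mu_a=E(\mu_{a,C})$ and $\mu_{a,c}=E(Y_j\mid A=a,C=c)$. The likelihood factorizes over the law of $C$ and the laws within strata. Efficiency bounds or asymptotic variances $v_{a,c}$ for the stratum means therefore combine into

$$
\operatorname{Var}\Big(\sum_a\Phi_a'\,\mu_{a,C}\Big)+\sum_a(\Phi'_a)^2E(v_{a,C})/\pi_a
$$

for $\Delta$, where $\Phi_a'=\partial\Phi/\partial\mu_a$. From now on we work in one stratum, with mean $\mu$ and $m$ clusters.

Let $P$ be the law of $Z_1$ and $\langle\cdot,\cdot\rangle$ the inner product of $L_2(P)$. Write $Pf=\int f\,dP$ and $y_0=y-\mu$. Define

$$
Tf(z)=E\{f(Z_2)\mid Z_1=z\}.
$$

This is a self-adjoint contraction with $T1=1$. Let $\Lambda$ be its spectral measure at $y_0$, so that $\int F\,d\Lambda=\langle y_0,F(T)y_0\rangle$. The total mass of $\Lambda$ is $\sigma^2=\operatorname{Var}(Y_j)$, and $\int\lambda\,d\Lambda=\rho\sigma^2$, where $\rho$ is the intracluster correlation. If $E(Y_2\mid Z_1)$ is affine in $Y_1$, then $\Lambda$ is a point mass at $\rho$.

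A *random-effects law* is one under which the $Z_j$ are independent draws from a random, cluster-specific distribution $Q$, with $L$ independent of $Q$. The law of $Q$ is unrestricted. In this case $\langle f,Tg\rangle=E(Qf\,Qg)$, so $\Lambda$ is supported in $[0,1]$.

Finally, let $(r)_k=r(r-1)\cdots(r-k+1)$ and $\ell_k=E(L)_k$, and let $\mathbb P_m$ denote the average over clusters. Unless stated otherwise, sums over individuals run over retained individuals, and $\sum^{\ne}$ runs over ordered tuples of distinct retained individuals.

## 3. Identification and estimation under self-selection

**Theorem 1.** Under Assumptions 1–3, $\mu$ is identified if $\langle y_0,\phi\rangle=0$ for every bounded $\phi$ with $T\phi=0$. In particular, it is identified if $\Lambda\{0\}=0$. At a random-effects law, the first condition is also necessary.

Consider a binary $Z=Y$. Let $k_{st}$ be the expected number of ordered retained pairs with outcomes $(s,t)$, divided by the product of the expected numbers retained with outcomes $s$ and $t$. The selection function cancels from this ratio, and the law of $L$ contributes a common factor. Thus $k_{00}-k_{01}$ and $k_{11}-k_{01}$ are proportional to $\rho/(1-\mu)$ and $\rho/\mu$. For $\rho\neq0$,

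$$
\frac{\mu}{1-\mu}=\frac{k_{00}-k_{01}}{k_{11}-k_{01}} .
$$

For general records, choose a separable reproducing kernel Hilbert space $\mathcal H$ with measurable kernel $K$, and put $K_z=K(z,\cdot)$. First compute

$$
\widehat\nu=\mathbb P_m\sum_jK_{Z_j},\qquad 
\widehat\nu_y=\mathbb P_m\sum_jY_jK_{Z_j},\qquad 
\widehat G=\mathbb P_m\sum_{j\ne k}K_{Z_j}\otimes K_{Z_k}.
$$

Next compute two nuisance functions,

$$
\widehat w=(\widehat G^2+m^{-1}I)^{-1}\widehat G\,\widehat\nu,\qquad 
\widehat h=(\widehat G^2+m^{-1}I)^{-1}\widehat G\,\widehat\nu_y .
$$

Here $\widehat w$ estimates a multiple of $1/\kappa$. Finally, set

$$
D(w,h;y)=\sum_jw(Z_j)y(Z_j)+\sum_jh(Z_j)\Big\{1-\sum_{k\ne j}w(Z_k)\Big\},\qquad
\widehat\mu=\frac{\mathbb P_mD(\widehat w,\widehat h;y)}{\mathbb P_mD(\widehat w,\widehat w;1)} .
$$

**Assumption 4 (Nuisance functions).**

1. $E\{K(Z_1,Z_1)^2\}$ and $E(Y_1^4)$ are finite.
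2. There is $g\in L_2(P)$ with $Tg=y$, and both $1/\kappa$ and $g/\kappa$ belong to $\mathcal H$.
3. If $f\in\mathcal H$ and $T(\kappa f)=0$, then $f=0$.

The existence of $g$ is equivalent to $\int\lambda^{-2}d\Lambda<\infty$. Assumption 4 holds for finitely many record values whenever $T$ is invertible. It also holds for Gaussian random-intercept outcomes with $\rho>0$ and any Lipschitz $\kappa$ satisfying Assumption 3. In that case $T$ is injective, $g$ is affine, and one may take $\|f\|_{\mathcal H}^2=f(0)^2+\int f'(t)^2(1+t^2)^{-2}dt$.

For a centered $b\in L_2(P)$ and $1\le k\le\bar n$, define

$$
\psi_k(b)=\frac1{\ell_k}\sum^{\ne}_{j_1,\dots,j_k}\frac{b(Z_{j_1})}{\kappa(Z_{j_1})\cdots\kappa(Z_{j_k})}.
$$

With $g_0=g-\mu$, let

$$
\psi=\psi_1(y_0)+\psi_1(g_0)-\psi_2(g_0).\tag{1}
$$

**Theorem 2.** Under Assumptions 1–4, $\widehat\mu-\mu=\mathbb P_m\psi+o_p(m^{-1/2})$, so $m^{1/2}(\widehat\mu-\mu)$ converges in law to $N(0,E\psi^2)$. A consistent estimator of $E\psi^2$ is

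$$
\mathbb P_m\{D(\widehat w,\widehat h;y)-\widehat\mu D(\widehat w,\widehat w;1)\}^2\big/\{\mathbb P_mD(\widehat w,\widehat w;1)\}^2 .
$$

Theorem 2 does not require a random-effects law or sample splitting, and the tuning does not depend on the spectrum of $T$.

## 4. Limits on precision

A *submodel* is a one-parameter family satisfying Assumptions 2 and 3 with the following properties. The laws of $L$ and of $(Z_1,\dots,Z_{\bar n})$ are differentiable in quadratic mean, $E_tY_1^2$ is bounded, and $\kappa_t=\kappa(1+t\phi)$ for a bounded $\phi$. Let $S$ be its observed-data score and $\dot\mu$ the derivative of $\mu$. The efficiency bound is

$$
v=\sup\,(2\dot\mu-ES^2)=\sup\,\dot\mu^2/ES^2,
$$

where the supremum is over submodels and $0/0=0$. It bounds from below both the asymptotic variance of every regular estimator and the local asymptotic minimax squared-error risk of every estimator (van der Vaart, 1998, Chapter 25). Our lower bounds use only random-effects submodels, so they also apply to an analyst who assumes that structure.

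### 4.1 Bounds for an arbitrary selection function

Put $\bar\kappa=\sup\kappa$ and $\bar{\mathcal I}=\ell_1\bar\kappa/(1-\bar\kappa)$.

**Theorem 3.** Suppose Assumptions 1–3 hold.

(a) If $\int\lambda^{-2}d\Lambda<\infty$, then $v\le E\psi^2<\infty$. Under Assumption 4, $\widehat\mu$ is regular.

(b) At every random-effects law,

$$
v\ \ge\ \int\Big\{\lambda+\frac{(1-\lambda)^2}{\bar{\mathcal I}\lambda}\Big\}d\Lambda\ \ge\ \sigma^2\Big\{\rho+\frac{(1-\rho)^2}{\bar{\mathcal I}\rho}\Big\}.
$$

(c) For every random-effects law with $Y\in[0,1]$ and every $m$, there is a second random-effects law with the following property. Under one of the two laws, any given estimator has error at least

$$
\frac{\sigma^2(1-\rho)}3\min\Big\{\frac{1-\bar\kappa}2,\ (8m\bar{\mathcal I}\rho\sigma^2)^{-1/2}\Big\}
$$

with probability at least $1/4$.

For fixed $\sigma$ and $\bar\kappa$ and small $\rho$, accurate estimation thus requires many more than $1/\rho$ candidates in total, however they are divided into clusters. Parts (a) and (b) leave a gap between $\lambda^{-2}$ and $\lambda^{-1}$. We show next that both behaviors occur.

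### 4.2 Sharp bounds when selection is in fact constant

Suppose that the true $\kappa$ is constant, although the analyst does not assume this. Missingness is then ignorable, and $v$ measures the cost of guarding against self-selection. Define

$$
p_r=\Pr(n=r),\qquad x_r=r-(r+1)p_{r+1}/p_r\quad(0\le r\le\bar n),\qquad n_+=\sum_{r\ge2}rp_r .
$$

All these $p_r$ are positive. The variable $x_n$ is the score of the retained count for $\log\kappa$; the ratio in its definition is that of Robbins (1956).

For $\lambda\in(0,1]$, call $u=(u_1,\dots,u_{\bar n})$ *admissible* if

$$
\sum_{r\ge1}p_ru_r=1,\qquad\sum_{r\ge1}p_ru_rx_r=1-1/\lambda.\tag{2}
$$

These constraints have full rank, because $x_1<1$ and $x_{\bar n}=\bar n$. Minimizing over admissible $u$, define

$$
\overline F(\lambda)=\min_u\sum_{r\ge1}p_ru_r^2\Big(\lambda+\frac{1-\lambda}r\Big),
$$

$$
\underline F(\lambda)=\min_u\Big\{p_1u_1^2+\lambda\sum_{r\ge2}p_ru_r^2+(1-\lambda)\frac{(1-p_1u_1)^2}{n_+}\Big\},
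$$

and set $\overline F(0)=\underline F(0)=\infty$. Both functions depend only on the law of the observed count.

**Theorem 4.** Suppose Assumptions 1–3 hold at a random-effects law with constant $\kappa$.

(a) The efficiency bound satisfies

$$
\int\underline F\,d\Lambda\ \le\ v\ \le\ \int\overline F\,d\Lambda .\tag{3}
$$

(b) If $E(Qy\mid Z_1,\dots,Z_r)$ is affine in $Y_1+\dots+Y_r$ for every $r\le\bar n$, then $v=\sigma^2\overline F(\rho)$. Moreover, every nonzero, finite, purely atomic measure on $(0,1]$ is the spectral measure of a random-effects law attaining the upper limit in (3).

(c) To any random-effects law one can append an individual-level covariate $X_j$ so that the lower limit in (3) is attained. The enlarged law is a random-effects law with the same $\Lambda$, and each $X_j$ is independent of $(Z_1,\dots,Z_{\bar n})$.

Part (b) gives the exact nonparametric efficiency bound at the Gaussian random-intercept, beta-Bernoulli, gamma-Poisson and Dirichlet-multinomial laws, all of which have linear posterior means. Part (c) uses the idea of threshold secret sharing (Shamir, 1979): one covariate value reveals nothing about $Q$, while any two determine it.

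If $\bar n=2$, then $\underline F=\overline F$ and (3) is an identity. If $\bar n\ge3$, then $\underline F(\lambda)\asymp\lambda^{-1}$ and $\overline F(\lambda)\asymp\lambda^{-2}$ for a fixed count law. In the latter case, take an atomic $\Lambda$ with $\int\lambda^{-1}d\Lambda<\infty=\int\lambda^{-2}d\Lambda$. Parts (b) and (c) give two trials with the same joint law of outcomes, both with $\mu$ identified, one with $v=\infty$ and one with $v<\infty$. Neither exponent in Theorem 3 can therefore be improved.

**Corollary 1.** In the setting of Theorem 4, fix the count law, $\sigma^2$ and $\rho\in(0,1]$. The infimum of $v$ over random-effects laws, with individual-level covariates allowed, is $\sigma^2$ times the greatest convex minorant of $\underline F$ evaluated at $\rho$. In particular, with $\mathcal I=Ex_n^2$,

$$
v\ge\sigma^2\Big\{\rho+\frac{1-\rho}{En}+\frac{(1-\rho)^2}{\mathcal I\rho}\Big\}.
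$$

For a direct comparison with WLW, let every cluster have $N$ candidates and let $Z=Y$. With correct nuisance functions, their estimator has stratum variance

$$
v^{\rm opt}=\frac{\sigma^2}N\Big\{\frac1\kappa+(N-1)\rho\Big\}.
$$

**Corollary 2.** In the setting of Theorem 4, suppose $L\equiv N$ and $Z=Y$. Put $\omega=(1-\kappa)/\kappa$. Then

$$
v\ \ge\ v_*:=v^{\rm opt}+\frac\omega N\int\Big(\frac1\lambda-2\Big)d\Lambda\ \ge\ v^{\rm opt}+\frac{\sigma^2\omega(1-2\rho)}{N\rho}.\tag{4}
$$

If $\int\lambda^{-2}d\Lambda<\infty$, then also

$$
v\ \le\ E\psi^2=v_*+\frac{\omega}{N(N-1)}\int\Big\{\frac{2\omega}\lambda+\frac{1-\lambda}{\kappa\lambda^2}\Big\}d\Lambda.\tag{5}
$$

For a fixed $\kappa$ and a fixed law of $Q$ satisfying Assumption 4, $\widehat\mu$ is therefore efficient up to $O(N^{-2})$, although it uses only individuals and pairs. If $\kappa$ is fixed and $\Lambda$ is a point mass at $\rho\le1/4$, then (4) and (5) show that $v/v^{\rm opt}\to1$ if and only if $N\rho^2\to\infty$. Minimizing (4) over $\rho$ also gives

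$$
Nv/\sigma^2\ge1-\omega+2\{\omega(N-1)\}^{1/2}.
$$

Guarding against self-selection thus entails a design effect of order at least $N^{1/2}$, whatever the intracluster correlation.

### 4.3 Improving precision with larger tuples

Call a bounded function $b$ a *multiplier* if $f\mapsto bf$ is a bounded operator on $\mathcal H$. Define

$$
\widehat\mu_k(b)=\frac{\mathbb P_m\sum^{\ne}b(Z_{j_1})\,\widehat w(Z_{j_1})\cdots\widehat w(Z_{j_k})}{\mathbb P_m\sum^{\ne}\widehat w(Z_{j_1})\cdots\widehat w(Z_{j_k})},
$$

$$
\widehat\Gamma_k(b)=\widehat\mu_k(b)-(k-1)\widehat\mu_2(b)+(k-2)\widehat\mu_1(b).
$$

**Proposition 1.** Suppose Assumptions 1–4 hold at a random-effects law and $K$ is bounded. For any multipliers $b_3,\dots,b_{\bar n}$, the estimator $\widehat\mu+\sum_{k\ge3}\widehat\Gamma_k(b_k)$ is regular and asymptotically linear. If $\kappa$ is constant and the functions $b_k=\beta_k(T)y_0$ of Supplementary Material E are multipliers, that choice has asymptotic variance $\int\overline F\,d\Lambda$.

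With finitely many record values and $\mathcal H$ the space of all functions, every function is a multiplier. At beta-Bernoulli and Dirichlet-multinomial laws with constant $\kappa$, the efficiency bound is therefore attained by an estimator that stays valid when $\kappa$ is not constant.

## 5. Implications for sensitivity analysis

The bias in Proposition 2 of WLW is the difference between an estimable limit and $\mu_a$, so it is identified whenever $\mu_a$ is. In the nonresponse setting, their sensitivity parameter within a stratum is

$$
\gamma=\frac{E(Y\mid\text{respondent})-\mu}{\Pr(\text{nonrespondent})}.
$$

Under Assumptions 1–4, $\gamma$ can be estimated at the root-$m$ rate and compared with the tipping point. This conclusion relies on non-informative candidacy.

**Proposition 2.** Consider a random-effects law satisfying Assumptions 1–3 with $\rho<1$. If the model is enlarged to let $L$ depend on $Q$, then $\mu$ is not identified at that law.

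A sensitivity analysis is therefore still needed when unmeasured cluster characteristics may drive both outcomes and retention, in addition to self-selection.

## 6. Numerical illustration

Table 1 evaluates the closed forms (4) and (5) with 20% of outcomes missing; no simulation is involved. The first number in each cell is a lower bound for every random-effects law. The second is achieved by $\widehat\mu$ for Gaussian random-intercept outcomes and for binary outcomes.

**Table 1.** Asymptotic variance relative to $v^{\rm opt}$ at $\kappa=0.8$: lower bound / variance of $\widehat\mu$.

| $N$ | $\rho=0.01$ | $\rho=0.05$ | $\rho=0.20$ |
|---|---|---|---|
| 15 | 18.6 / 178 | 3.31 / 7.75 | 1.19 / 1.31 |
| 50 | 15.1 / 51.5 | 2.22 / 2.88 | 1.07 / 1.08 |
| 500 | 4.93 / 5.92 | 1.17 / 1.18 | 1.01 / 1.01 |

With small clusters and weak correlation, no regular estimator can replace the sensitivity analysis at a modest cost. With large clusters or moderate correlation, the cost is small.

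## 7. Discussion

The closest earlier model is the self-censoring model of Y. Li et al. (2023). They identify the law of an outcome vector of known length under completeness and propose doubly-robust estimators based on working models. Korinek et al. (2007) fit a parametric response function to regional response rates, which is essentially our source of information when candidate counts are known. Theorem 1 dispenses with those counts. It uses the invariance of pair correlation under independent thinning, familiar from spatial statistics (Baddeley et al., 2000).

Range conditions for identification and root-$m$ estimability are due to Severini and Tripathi (2012) for instrumental regression and to W. Li et al. (2023) for a fully observed shadow variable. Bücker (2026) studies inference as a shadow variable loses relevance. Our estimator adapts the kernel approach to doubly-robust functionals of Ghassami et al. (2022). To our knowledge, identification without counts, the limits in (3), and the laws attaining them are new.

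Several restrictions remain. The sharp constants concern constant $\kappa$; elsewhere we have only Theorem 3. Theorem 4(c) concerns the efficiency bound, and we have not constructed an estimator attaining it in that example. Cluster sizes are bounded and cluster-level covariates are discrete. Finally, the lower bounds do not cover trials that record individual-level covariates of nonrespondents, which may carry further information.

## Supplementary Material

### A. Two lemmas

Let $\chi$ and $\zeta$ be the scores of $L$ and of $(Z_1,\dots,Z_{\bar n})$ in a submodel. The function $\zeta$ is symmetric, and $\dot\mu=E\{y_0(Z_1)\zeta\}$. The observed score $S$ is the conditional expectation, given the observed data $O$, of

$$
\chi(L)+\zeta+\sum_{j\le L}\phi(Z_j)\frac{R_j-\kappa(Z_j)}{1-\kappa(Z_j)}\tag{6}
$$

(van der Vaart, 1998, Section 25.5). A centered, square-integrable function $\varphi(O)$ is a *gradient* if $E(\varphi S)=\dot\mu$ for every submodel. Any gradient satisfies $v\le E\varphi^2$ by the Cauchy–Schwarz inequality.

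**Lemma 1.** For integrable $f$,

$$
E\sum^{\ne}f(Z_{j_1},\dots,Z_{j_k})=\ell_kE\{\kappa(Z_1)\cdots\kappa(Z_k)f(Z_1,\dots,Z_k)\}.\tag{7}
$$

For centered $b\in L_2(P)$ and every submodel,

$$
E\{\psi_k(b)S\}=E\{b(Z_1)\zeta\}+\langle b+(k-1)Tb,\phi\rangle.\tag{8}
$$

*Proof.* Write each sum over the $(L)_k$ ordered tuples of candidates, with the factor $R_{j_1}\cdots R_{j_k}$. Assumptions 2 and 3 give (7).

For (8), we may replace $S$ by (6). The term $\chi(L)$ contributes zero because $E\{\psi_k(b)\mid L\}=0$. By symmetry, $\zeta$ contributes $E\{b(Z_1)\zeta\}$. Given $L$ and the records, and writing $\kappa_j=\kappa(Z_j)$, the mean of

$$
\frac{R_{j_1}\cdots R_{j_k}}{\kappa_{j_1}\cdots\kappa_{j_k}}\cdot\frac{R_j-\kappa_j}{1-\kappa_j}
$$

is one if $j$ belongs to the tuple and zero otherwise. The last term of (6) therefore contributes $E[b(Z_1)\{\phi(Z_1)+\dots+\phi(Z_k)\}]$. ∎

For $s\in(0,1)$, define

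$$
p(r;s)=E\Big\{\binom Lr s^r(1-s)^{L-r}\Big\},\qquad x(r;s)=s\,\partial_s\log p(r;s).
$$

Differentiation gives $x(r;s)=r-(r+1)p(r+1;s)/p(r;s)$. If $n$ given $L$ is binomial with probability $s$, then $x(n;s)=E\{(n-Ls)/(1-s)\mid n\}$. Hence

$$
Ex(n;s)=0,\qquad Ex(n;s)^2\le\ell_1s/(1-s).\tag{9}
$$

Also write $Q^\kappa f=Q(\kappa f)/Q\kappa$.

**Lemma 2.** At a random-effects law, let $e,d,\phi\in L_2(P)$ be centered, and set

$$
S^+=Qe+\sum_j\{d(Z_j)-Q^\kappa d\}+x(n;Q\kappa)\{Q^\kappa d-Qd+Q\phi\}.
$$

Then, for every $\sigma$-field $\mathcal G$ containing the observed data,

$$
v\ge2\langle y_0,Te+(I-T)(d-\phi)\rangle-E\{E(S^+\mid\mathcal G)\}^2.\tag{10}
$$

*Proof.* First take the three functions bounded, and put $b=d-\phi$. Reweight the law of $Q$ by $1+tQe$. Given $Q$, draw records from $Q_t=\{1+t(b-Qb)\}Q$, and retain them with probability $\kappa_t=\kappa(1+t\phi)$. For small $t$ this is a random-effects submodel, with

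$$
\dot\mu=E(Qe\,Qy_0)+E\operatorname{Cov}_Q(y,b)=\langle y_0,Te+(I-T)b\rangle.
$$

Given $Q$, the observed data have density

$$
p(n;Q_t\kappa_t)\prod_j\frac{\kappa_t(Z_j)[1+t\{b(Z_j)-Qb\}]}{Q_t\kappa_t}
$$

relative to counting measure and $Q^{\otimes n}$. At $t=0$ we have $\partial_t\log Q_t\kappa_t=Q^\kappa d-Qb$. The score of $(Q,O)$ is therefore $S^+$, and $S=E(S^+\mid O)$. Jensen's inequality gives (10).

The right side of (10) is continuous in $(e,d,\phi)\in L_2(P)^3$, because $n$, $1/\kappa$ and $x(n;Q\kappa)$ are bounded. This extends the inequality to unbounded functions. ∎

### B. Proof of Theorem 1

Let primes denote another law in the model with the same observed-data distribution. Let $P_2$ be the law of $(Z_1,Z_2)$.

By (7) with $k=1$, $P'=fP$ for $f=\ell_1\kappa/(\ell_1'\kappa')$, which is bounded and positive. By (7) with $k=2$, $P_2'=c(f\otimes f)P_2$ for a constant $c$. Taking a marginal gives $f=cf\,Tf$, so $Tf=1/c$. Since $P(Tf)=Pf=1$, we have $c=1$.

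Thus $\phi=f-1$ is bounded, $T\phi=0$, and $\mu'-\mu=\langle y_0,\phi\rangle$. This proves sufficiency. The mass $\Lambda\{0\}$ is the squared norm of the projection of $y_0$ on $\ker T$, which gives the second statement.

For necessity, let $\phi$ be bounded with $T\phi=0$ and $\langle y_0,\phi\rangle\ne0$. Then $E(Q\phi)^2=\langle\phi,T\phi\rangle=0$. For small $t$, $Q_t=(1+t\phi)Q$ is therefore a probability measure, and $\kappa_t=\kappa/(1+t\phi)$ satisfies Assumption 3. Given $(L,Q)$, the observed law depends on $(\kappa,Q)$ only through the measure $\kappa Q=\kappa_tQ_t$. The mean, however, changes by $t\langle y_0,\phi\rangle$. ∎

### C. Proof of Theorem 2

Let $\nu,\nu_y,G$ be the expectations of $\widehat\nu,\widehat\nu_y,\widehat G$. By (7),

$$
\langle f,\nu\rangle_{\mathcal H}=\ell_1P(\kappa f),\quad 
\langle f,\nu_y\rangle_{\mathcal H}=\ell_1P(\kappa fy),\quad
\langle f,Gf'\rangle_{\mathcal H}=\ell_2\langle\kappa f,T(\kappa f')\rangle.\tag{11}
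$$

Set $w^*=\ell_1/(\ell_2\kappa)$ and $h^*=gw^*$. Then $Gw^*=\nu$ and $Gh^*=\nu_y$.

The self-adjoint operator $G$ is used below through the density of its range, which is equivalent to its injectivity on $\mathcal H$. We first check this. At a random-effects law, $Gf=0$ gives $\langle\kappa f,T(\kappa f)\rangle=0$, hence $T(\kappa f)=0$ because $T$ is positive semidefinite, and hence $f=0$ by Assumption 4(3). For a general exchangeable law, the same conclusion follows from (11) when $\mathcal H$ is dense in $L_2(P)$.

**A restriction on Theorem 2.** For laws that are not random-effects laws, Assumption 4 as stated does not suffice for this step. For such laws, Theorem 2 and the regularity claim in Theorem 3(a) require in addition that $\mathcal H$ be dense in $L_2(P)$. Both spaces given after Assumption 4 are dense.

Put $\epsilon=m^{-1/2}$. By Assumption 4(1), $\|\widehat G-G\|=O_p(\epsilon)$ in Hilbert–Schmidt norm. By the Hilbert-space central limit theorem, $\xi_m=(\widehat\nu-\widehat Gw^*)/\epsilon$ is tight. Direct calculation gives

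$$
\widehat w-w^*=B_1\xi_m-B_2w^*,\qquad 
B_1=\epsilon\widehat G(\widehat G^2+\epsilon^2I)^{-1},\quad 
B_2=\epsilon^2(\widehat G^2+\epsilon^2I)^{-1}.
$$

For $i=1,2$, spectral calculus gives $\|B_i\|\le1$ and $\|B_i\widehat G\|=\|\widehat GB_i\|\le\epsilon$. Hence $\|B_iG\|=O_p(\epsilon)$.

Any compact subset of $\mathcal H$ is covered by finitely many arbitrarily small balls centered in the range of $G$. Thus $B_i\to0$ in probability, uniformly on compact sets. Tightness of $\xi_m$ yields

$$
\|\widehat w-w^*\|_{\mathcal H}=o_p(1),\qquad\|\widehat G(\widehat w-w^*)\|_{\mathcal H}=O_p(\epsilon).\tag{12}
$$

The same argument applies to $\widehat h-h^*$. Consequently,

$$
\begin{aligned}
\mathbb P_m\{D(\widehat w,\widehat h;y)-D(w^*,h^*;y)\}
={}&\langle\widehat\nu_y-\widehat Gh^*,\widehat w-w^*\rangle_{\mathcal H}
+\langle\widehat\nu-\widehat Gw^*,\widehat h-h^*\rangle_{\mathcal H}\\
&-\langle\widehat h-h^*,\widehat G(\widehat w-w^*)\rangle_{\mathcal H}
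=o_p(\epsilon).
\end{aligned}
$$

The denominator of $\widehat\mu$ is the special case $y=1$, $h^*=w^*$.

With $\vartheta=\ell_1^2/\ell_2$, (11) gives $ED(w^*,h^*;y)=\vartheta\mu$ and $ED(w^*,w^*;1)=\vartheta$. The ratio therefore has influence function $\{D(w^*,h^*;y)-\mu D(w^*,w^*;1)\}/\vartheta$, which equals (1).

Finally, $D$ is locally Lipschitz in $(w,h)\in\mathcal H^2$ with a square-integrable Lipschitz constant. Consistency of the variance estimator follows from (12) and the law of large numbers. ∎

### D. Proof of Theorem 3

(a) By (8),

$$
E(\psi S)=E\{y_0(Z_1)\zeta\}+\langle y_0-Tg_0,\phi\rangle=\dot\mu.
$$

Thus $\psi$ is a gradient. An asymptotically linear estimator whose influence function is a gradient is regular, by Le Cam's third lemma.

(b) In Lemma 2 take $d=0$ and $e=y_0$, and let $\mathcal G$ contain $Q$. Applying (9) conditionally on $Q$ gives

$$
E(S^+)^2\le\langle y_0,Ty_0\rangle+\bar{\mathcal I}\langle\phi,T\phi\rangle.
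$$

Choose $\phi=\theta(T)y_0$ with $\theta(\lambda)=-(1-\lambda)/\{\bar{\mathcal I}\max(\lambda,\varepsilon)\}$. Then (10) gives

$$
v\ge\int\Big\{\lambda+\frac{(1-\lambda)^2}{\bar{\mathcal I}\max(\lambda,\varepsilon)}\Big\}d\Lambda.
$$

Let $\varepsilon\downarrow0$. The second inequality in (b) is Jensen's inequality for the convex function $(1-\lambda)^2/\lambda$.

(c) Let $t\le1/2$ be the minimum in the statement. Define

$$
Q_t=\frac{(1+ty_0)Q}{1+tQy_0},\qquad\kappa_t=\frac\kappa{1+ty_0}.
$$

Since $|y_0|\le1$, we have $\sup\kappa_t\le2\bar\kappa/(1+\bar\kappa)<1$. The mean increases by

$$
tE\{\operatorname{Var}_Q(y)/(1+tQy_0)\}\ge\tfrac23t\sigma^2(1-\rho).
$$

Given $(Q,L)$, the law of a retained record is unchanged. The retention probability changes from $s=Q\kappa$ to $s_t=s/(1+tQy_0)$. The Kullback–Leibler divergence per candidate is at most

$$
\frac{(s_t-s)^2}{s(1-s)}\le4t^2(Qy_0)^2\frac{\bar\kappa}{1-\bar\kappa}.
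$$

The divergence between the two observed samples is therefore at most $4m\bar{\mathcal I}t^2\rho\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument completes the proof. ∎

### E. Proof of Theorem 4

With constant $\kappa$, the pair $(L,R)$ is independent of $Q$ and the records, and

$$
S^+=Q(e+x_n\phi)+\sum_j\{d(Z_j)-Qd\}.\tag{13}
$$

If $\Lambda\{0\}>0$, all three terms of (3) are infinite by Theorem 3(b). We therefore assume $\Lambda\{0\}=0$.

Both quadratic programs are strictly convex with full-rank constraints. Their minimizers and Lagrange multipliers are therefore continuous in $\lambda\in(0,1]$. Write $\bar f=n^{-1}\sum_jf(Z_j)$, taken to be zero when $n=0$.

*Upper limit in (a).* Let $q_k(r)=(r)_k/E(n)_k$. The functions $q_1,\dots,q_{\bar n}$ form a basis for functions on $\{1,\dots,\bar n\}$, and $\psi_k(b)=q_k(n)\bar b$. Summation by parts gives

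$$
E\{x_n(n)_k\}=\sum_rrp_r\{(r)_k-(r-1)_k\}=kE(n)_k.
$$

If $u_r=\sum_k\beta_kq_k(r)$, the constraints (2) thus become

$$
\sum_k\beta_k=1,\qquad\sum_k\beta_k\{1+(k-1)\lambda\}=0.\tag{14}
$$

Take any measurable family of admissible vectors $u(\lambda)$ for which $f_r=u_r(T)y_0\in L_2(P)$. By (8) and (14),

$$
\bar f_n=\sum_k\psi_k\{\beta_k(T)y_0\}\tag{15}
$$

is a gradient. Its variance is $\sum_{r\ge1}p_r\langle f_r,\{T+(I-T)/r\}f_r\rangle$.

Now let $u$ be the minimizer defining $\overline F$; its coefficients $\beta_k$ are those used in Proposition 1. If $\int\overline F\,d\Lambda<\infty$, then $f_r\in L_2(P)$, because $\overline F\ge\sum_rp_ru_r^2/\bar n$. The variance of (15) is then $\int\overline F\,d\Lambda$.

*Lower limit in (a).* Let $u$ be the minimizer defining $\underline F$, and put $\tau=(1-p_1u_1)/n_+$. The Lagrange conditions provide $\alpha(\lambda)$ and $\theta(\lambda)$ such that

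$$
u_1=\lambda(\alpha+\theta x_1)+(1-\lambda)\tau,\qquad u_r=\alpha+\theta x_r\quad(r\ge2).\tag{16}
$$

Substitute (16) for one factor of each $u_r^2$ in $\underline F$, and use (2). This gives

$$
\underline F=\lambda\alpha+(1-\lambda)(\tau-\theta).\tag{17}
$$

Let $y_\varepsilon=1\{T\ge\varepsilon\}y_0$. In Lemma 2 take $e=\alpha(T)y_\varepsilon$, $\phi=\theta(T)y_\varepsilon$ and $d=\tau(T)y_\varepsilon$. Let $\mathcal G$ contain the observed data and, when $n\ge2$, also $Q$. By (13) and (16), $E(S^+\mid\mathcal G)$ equals

$$
\varphi_\varepsilon=1\{n=1\}\bar f_1+1\{n\ge2\}\Big[Qf_n+\sum_j\{d(Z_j)-Qd\}\Big],\tag{18}
$$

where now $f_r=u_r(T)y_\varepsilon$. We have $E(Qf)^2=\langle f,Tf\rangle$ and $E\operatorname{Var}_Q(d)=\langle d,(I-T)d\rangle$. Therefore

$$
E\varphi_\varepsilon^2=\int_{[\varepsilon,1]}\underline F\,d\Lambda.
$$

By (17), the inner product in (10) has the same value. Hence $v\ge\int_{[\varepsilon,1]}\underline F\,d\Lambda$, and we let $\varepsilon\downarrow0$.

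*Part (b).* Suppose $y_0=\sum_{l\ge1}y_l$ is an orthogonal sum of eigenfunctions of $T$ with eigenvalues $\lambda_l>0$. Suppose also that, for $r\le\bar n$,

$$
E(Qy_l\mid Z_1,\dots,Z_r)=\frac{\lambda_l}{\lambda_l+(1-\lambda_l)/r}\cdot\frac1r\sum_{j=1}^ry_l(Z_j).\tag{19}
$$

The right side is the best linear predictor. The first hypothesis of (b) therefore gives (19) with a single term.

For a prescribed atomic $\Lambda$, let $Z$ have one coordinate for each atom $\lambda_l$. Let the coordinates follow independent, centered Gaussian random-intercept laws with variances $\Lambda\{\lambda_l\}$ and intracluster correlations $\lambda_l$, and let $Y$ be their sum. This law has spectral measure $\Lambda$ and satisfies (19).

The minimizer defining $\overline F$ has the form

$$
u_r=\frac{\lambda(\alpha+\theta x_r)}{\lambda+(1-\lambda)/r},
$$

with new multipliers $\alpha$ and $\theta$. By (2), $\overline F=\lambda\alpha-(1-\lambda)\theta$. In Lemma 2 take

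$$
d=0,\qquad e=\sum_{l\le J}\alpha(\lambda_l)y_l,\qquad\phi=\sum_{l\le J}\theta(\lambda_l)y_l.
$$

By (13) and (19), $E(S^+\mid O)=\sum_{l\le J}u_n(\lambda_l)\bar y_l$, and the summands are orthogonal. Its second moment and the inner product in (10) both equal $\sum_{l\le J}\|y_l\|^2\overline F(\lambda_l)$. Letting $J\to\infty$ gives $v\ge\int\overline F\,d\Lambda$.

*Part (c).* Represent $Q$ as a measurable function of a uniform variable $U\in[0,1)$. Independently, draw cluster-level uniform variables $V_1,V_2,\dots$ and individual-level fair bits $B_{jl}$. Define

$$
X_j=\big(B_{jl},\ V_l+B_{jl}U\bmod1\big)_{l\ge1}.
$$

By a Borel isomorphism, $X_j$ can be coded as one real number. The enlarged records $\widetilde Z_j=(X_j,Z_j)$ are independent and identically distributed given $(U,V)$.

Each $X_j$ is independent of $(U,Z_1,\dots,Z_{\bar n})$. The enlarged operator therefore agrees with $T$ on functions of $Z$, and $\Lambda$ is unchanged. Any two individuals almost surely differ in some bit, and the difference of their corresponding entries reveals $U$. Hence $\varphi_\varepsilon$ in (18) is now a function of the observed data. Decompose it as

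$$
\varphi_\varepsilon=\bar f_n+W,\qquad W=1\{n\ge2\}\sum_j\{c_n(Z_j)-Qc_n\},\qquad c_r=d-f_r/r.
$$

By (2) and the definition of $\tau$,

$$
\sum_{r\ge2}rp_rc_r=0.\tag{20}
$$

We claim that $W$ is orthogonal to each term of the enlarged score (6).

- It is orthogonal to $\chi(L)$, because $E(W\mid L,R)=0$.
- By symmetry, $E(W\zeta)=\sum_{r\ge2}rp_rE[\{c_r(Z_1)-Qc_r\}\zeta]$, which vanishes by (20).
- For $k\neq j$, the variable $c_r(Z_j)-Qc_r$ is orthogonal to $\phi(\widetilde Z_k)$, by conditional independence. For a retained $j$, $(R_j-\kappa)/(1-\kappa)=1$. The selection term therefore contributes $\sum_{r\ge2}rp_rE[\{c_r(Z_1)-Qc_r\}\phi(\widetilde Z_1)]$, which also vanishes by (20).

Since $u$ is admissible, the argument for (15), applied to $y_\varepsilon$, gives $E(\varphi_\varepsilon S)=E\{y_\varepsilon(Z_1)\zeta\}$ for every enlarged submodel. Thus

$$
[E\{y_\varepsilon(Z_1)\zeta\}]^2\le ES^2\int\underline F\,d\Lambda.
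$$

Letting $\varepsilon\downarrow0$ gives $v\le\int\underline F\,d\Lambda$. Part (a) gives equality. ∎

*Orders of the two functions.* As $\lambda\downarrow0$, admissible vectors have norm of order at least $1/\lambda$, and this order is achievable. Hence $\overline F\asymp\lambda^{-2}$ and $\underline F\gtrsim\lambda^{-1}$.

If $\bar n\ge3$, then $x_2<x_{\bar n}$. An admissible vector of order $1/\lambda$ then exists with $u_1=0$, which gives $\underline F\lesssim\lambda^{-1}$. If $\bar n=2$, then $(1-p_1u_1)^2/n_+=p_2u_2^2/2$, so the two objectives coincide.

### F. Proofs of Corollaries 1 and 2

Theorem 4(a) and Jensen's inequality bound $v/\sigma^2$ below by the convex minorant. Parts (b) and (c) together realize $\int\underline F\,d\Lambda$ for every finitely supported $\Lambda$ on $(0,1]$. This identifies the infimum.

For an admissible $u$, set $u_0=0$. The objective defining $\underline F$ equals

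$$
\lambda Eu_n^2+(1-\lambda)\{p_1u_1^2+(1-p_1u_1)^2/n_+\}.
$$

Since $Ex_n=0$, Bessel's inequality and (2) give $Eu_n^2\ge1+(1-1/\lambda)^2/\mathcal I$. By the Cauchy–Schwarz inequality, the expression in braces is at least $1/(p_1+n_+)=1/En$. Thus

$$
\underline F(\lambda)\ge\lambda+\frac{1-\lambda}{En}+\frac{(1-\lambda)^2}{\mathcal I\lambda}.\tag{21}
$$

The right side is convex, which proves Corollary 1.

If $L\equiv N$, then $En=N\kappa$, $x_n=(n-N\kappa)/(1-\kappa)$ and $\mathcal I=N/\omega$. Integrating (21) gives $v_*$, and Jensen's inequality completes (4).

The gradient (1) corresponds to $u_n=q_1+(q_1-q_2)/\lambda$, with $q_k=q_k(n)$. Interpret ratios as zero at $n=0$. The factorial moments $E(n)_k=(N)_k\kappa^k$ give

$$
Eq_1^2=1+\frac\omega N,\qquad E\{q_1(q_1-q_2)\}=-\frac\omega N,\qquad E(q_1-q_2)^2=\frac\omega N+\frac{2\omega^2}{N(N-1)},
$$

$$
E\frac{q_1^2}n=\frac1{N\kappa},\qquad E\frac{q_1(q_1-q_2)}n=0,\qquad E\frac{(q_1-q_2)^2}n=\frac\omega{N(N-1)\kappa}.
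$$

Substitution into $E\psi^2=\int E[u_n^2\{\lambda+(1-\lambda)/n\}]\,d\Lambda$ gives (5). ∎

### G. Proof of Proposition 1

Adding a constant to $b$ leaves $\widehat\Gamma_k(b)$ unchanged, so assume $Pb=0$. Write $\widehat w=w^*(1+\phi)$, and treat $\phi$ as fixed inside expectations.

Since $K$ is bounded, (12) gives $\|\phi\|_\infty=o_p(1)$. It also gives $\|G(\widehat w-w^*)\|_{\mathcal H}=O_p(m^{-1/2})$. Take inner products of $G(\widehat w-w^*)$ with $w^*$, $\widehat w-w^*$ and $b(\widehat w-w^*)$. By (11),

$$
P\phi=O_p(m^{-1/2}),\qquad E(Q\phi)^2=o_p(m^{-1/2}),\qquad E\{Q(b\phi)\,Q\phi\}=o_p(m^{-1/2}).\tag{22}
$$

Divide the numerator and denominator of $\widehat\mu_k(b)$ by $\ell_k(\ell_1/\ell_2)^k$. Each is the inner product of $\widehat w^{\otimes k}$ with a sample mean of bounded elements of $\mathcal H^{\otimes k}$. Replacing $\widehat w$ by $w^*$ in the centered part of that sample mean costs $o_p(m^{-1/2})$. By (7) and (22), the two population parts are

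$$
E[Q\{b(1+\phi)\}(1+Q\phi)^{k-1}]=\langle b+(k-1)Tb,\phi\rangle+o_p(m^{-1/2}),
$$

$$
E(1+Q\phi)^k=1+O_p(m^{-1/2}).
$$

The numerator is $o_p(1)$, so

$$
\widehat\mu_k(b)=\mathbb P_m\psi_k(b)+\langle b+(k-1)Tb,\phi\rangle+o_p(m^{-1/2}).
$$

The inner products cancel in $\widehat\Gamma_k(b)$. Its influence function is therefore

$$
\Gamma_k(b)=\psi_k(b)-(k-1)\psi_2(b)+(k-2)\psi_1(b).
$$

By (8), this is orthogonal to every score, which proves regularity.

Solving (14) for $\beta_1$ and $\beta_2$ shows that (15) equals $\psi+\sum_{k\ge3}\Gamma_k\{\beta_k(T)y_0\}$. Its variance is $\int\overline F\,d\Lambda$. ∎

### H. Proof of Proposition 2

Let $f=1+t\arctan y$ for a small $t>0$, and let $c=\sup f$. Define $Q'=fQ/Qf$ and $\kappa'=c\kappa/f$. For small $t$, $\kappa'$ satisfies Assumption 3.

Obtain $L'$ by keeping each of the $L$ candidates independently with probability $Qf/c$. Each original candidate then yields a retained record according to the sub-probability measure $(Qf/c)\kappa'Q'=\kappa Q$. The observed law is therefore unchanged.

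The mean changes by $tE\{\operatorname{Cov}_Q(y,\arctan y)/Qf\}$. This is positive, because $\rho<1$ implies that $Y$ is nondegenerate under $Q$ with positive probability. ∎
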